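# Margin Bounds for Multilabel Classification with Error Correcting Group Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Group testing reduces a multilabel problem with $d$ labels, at most $k$ of them active, to $m\ll d$ binary problems. We show that for designs with near-optimal error tolerance these problems need linear classifiers of large norm, whatever features are used. With features in the unit ball, one-vs-all can be exact with norm $2\sqrt k$. Suppose that $d\ge k^2$ and that the design corrects $\Omega(m/k)$ classifier errors, which is the largest possible order. On uniformly random labels, small constant squared loss then requires norm $\Omega(k)$. Small constant squared hinge loss requires norm $\Omega(k/\log k)$ if the columns have comparable weights and small pairwise intersections, and $\Omega(k^{5/6})$ in general. A bound of $\Omega(k^{3/4}/\sqrt{\log k})$ remains when as many classifiers may be wrong as the decoder can correct. For $d=k^{O(1)}$, concatenated Reed–Solomon codes attain norm $O(k)$, so the first bound is tight and the second is tight up to a logarithm.

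## 1. Introduction

An instance of the multilabel classification problem has a feature vector $x$ and a set $y$ of at most $k$ labels out of $d$. The one-vs-all method trains $d$ binary classifiers, which is expensive for large $d$. Output codes (Dietterich & Bakiri, 1995) and compressed sensing (Hsu et al., 2009) use fewer predictors. In the MLGT method of Ubaru & Mazumdar (2017), each of $m$ classifiers predicts whether $y$ meets a group of labels. With $m=O(k^2\log d)$ suitable groups, $y$ is recovered exactly even if $\Omega(m/k)$ classifiers are wrong. Data-dependent groups were studied later (Ubaru et al., 2020).

The number of groups is known up to a logarithmic factor (D'yachkov & Rykov, 1982). The guarantee, however, presupposes accurate classifiers, and the MLGT experiments use linear least squares. We ask whether some choice of groups and features makes these binary problems as easy as those of one-vs-all. We measure difficulty by the norm $\Gamma$ of the classifiers. This is the inverse of the margin, and the usual mistake and generalization bounds depend on it through $\Gamma^2$.

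It is known that output codes can create hard binary problems for given features (Allwein et al., 2000; Daniely et al., 2012). Here the features may be designed for the groups, in any dimension. The question is therefore one of margin complexity (Ben-David et al., 2002; Forster, 2002; Linial et al., 2007) and its approximate versions (Kamath et al., 2020). Those methods handle random designs and designs with a large spectral gap, and we claim no novelty for these cases. Disjunct matrices need not have such a gap. Shattering arguments cannot go beyond $\sqrt{k\log d}$, since there are only about $d^k$ label sets. Geometric restrictions on tests (Berendsohn & Kozma, 2020) and the dimension of features that are linear in $y$ (Garg et al., 2026) have also been studied. We know of no earlier polynomial margin separation from one-vs-all that covers all designs with near-optimal error tolerance.

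**Proposed Approach.** Let $d\ge k^2$, let the labels be uniformly random, and let the design correct $\Omega(m/k)$ errors. We prove the following bounds, where "small" means below a positive constant. One-vs-all can have zero loss with $\Gamma=2\sqrt k$.

| Design | Requirement on the classifiers | Lower bound on $\Gamma$ |
|---|---|---|
| Any | Small squared loss | $\Omega(k)$ |
| Comparable column weights, small pairwise intersections | Small squared hinge loss | $\Omega(k/\log k)$ |
| Any | Small squared hinge loss | $\Omega(k^{5/6})$ |
| Any | At most $m/k$ margin violations on average | $\Omega(k^{3/4}/\sqrt{\log k})$ |

The first bound extends to a trade-off with Hamming loss.

A margin condition prescribes little more than the signs of the scores, and the features may depend on $y$ in a highly nonlinear way. Our main step removes this nonlinearity. For each test, we tilt the label distribution towards negative scores and differentiate the expected score at the optimal tilt. The derivatives form a matrix that is at least one on group members and small on average elsewhere. It factors with a norm smaller than $\Gamma$ by a factor of order $\sqrt k$.

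The link between OR composition and such one-sided approximations is familiar from threshold degree (Sherstov, 2014; Bun & Thaler, 2015). We finish with two known ideas: fourth moment bounds for the trace norm (Cheung et al., 2025; Balla et al., 2025), and the scaling of design matrices (Barak et al., 2011).

## 2. Preliminaries

**Group testing.** For $A\in\{0,1\}^{m\times d}$, let $A_i\subseteq[m]$ be the support of column $i$, and let $A_S=\bigcup_{i\in S}A_i$. Test $j$ is positive on $y$ when $j\in A_y$. The matrix is $(k,e)$-disjunct if $|A_i\setminus A_S|>e$ whenever $|S|\le k$ and $i\notin S$. It is $k$-disjunct if this holds with $e=0$. We need only a weaker property, which is a form of list-disjunctness.

**Definition 1** (Reliability). *Let $1\le L\le k/2$. The matrix $A$ is $(k,L,e)$-reliable if $|A_T\setminus A_S|>e$ for all disjoint $T,S$ with $|T|=L$ and $|S|\le k/2$.*

Every $(k,e)$-disjunct matrix is $(k,1,e)$-reliable. More generally, suppose some decoder has Hamming loss below $L/2$ on all sets of at most $k$ labels, whenever at most $t$ tests are wrong. It must distinguish $S$ from $S\cup T$, so $A$ is $(k,L,2t)$-reliable.

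Adding $L$ labels at a time shows that $e<2Lm/k$; compare (Cheraghchi, 2009, Lemma 3). Our hypothesis will be $e\ge\beta Lm/k$, so constant $\beta$ means optimal error tolerance up to a constant.

**Linear classifiers.** Let $I=(i_1,\dots,i_k)$ be uniform in $[d]^k$, and let $y=\{i_1,\dots,i_k\}$. Given $y$, the feature vector $x$ has an arbitrary distribution on the unit ball of a real Hilbert space. Put $s_j=1$ if $j\in A_y$, and $s_j=-1$ otherwise. The classifiers are
$$f_j=\langle u_j,x\rangle+b_j,\qquad \|u_j\|\le\Gamma,$$
where $\Gamma\ge1$. Writing $\mathbb E_j$ and $\mathbb E_i$ for uniform averages over rows and labels, their risks are
$$R_{\rm sq}=\mathbb E_j\mathbb E(f_j-s_j)^2,\qquad R_{\rm hinge}=\mathbb E_j\mathbb E(1-s_jf_j)_+^2,\qquad R_{\rm mar}=\mathbb E_j\Pr[s_jf_j<1].$$
The last two vanish when every test is classified with margin $1/\Gamma$. Clipping $b_j$ to $[-\Gamma-1,\Gamma+1]$ increases none of the risks, so we assume $|f_j|\le2\Gamma+1$.

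**Conventions.** Throughout, $k\ge3$, $d\ge k^2$ and $0<\beta\le1/2$. Logarithms are natural, and $C$ is a sufficiently large absolute constant. We write $a\lesssim b$ if $a\le\beta^{-c}b$ for an absolute constant $c$ that does not depend on $C$.

Every lower bound in Section 5 is at most $\beta^Ck$. In the lemmas and proofs leading to them, we may therefore assume $k\ge\beta^{-C}$ and $\Gamma\le k$. Set
$$\theta=10\log(64/\beta),\qquad K=\theta/k.$$
Then $\theta\ge16$, $K\le1/2$ and $\exp(O(\theta))\lesssim1$.

Let $\rho_j=\mathbb E_iA_{ji}$, and call row $j$ *light* if $\rho_j\le K$. For $m\times d$ matrices, we use $\langle M,M'\rangle=\mathbb E_{j,i}M_{ji}M'_{ji}$ and $\|M\|^2=\langle M,M\rangle$.

## 3. Linearization of Group Tests

A *density* is a function $g\ge0$ on $[d]$ with $\mathbb Eg=1$. For a symmetric function $\varphi$ on $[d]^k$, define
$$\varphi[g]=\mathbb E\,\varphi(I)\prod_{l\ge1}g(i_l),\qquad \varphi[i,g]=\mathbb E\,\varphi(i,i_2,\dots,i_k)\prod_{l\ge2}g(i_l),$$
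and $\partial_g\varphi(i)=\varphi[i,g]-\varphi[g]$. Note that $\mathbb E[g\,\partial_g\varphi]=0$.

**Lemma 1** (Tilting). *Fix a light row $j$, and call $i$ a member if $A_{ji}=1$. Let $\varphi$ be symmetric with $1\le s_j\varphi\le F$, and let $\lambda\ge\max(1,\log F)$. There is a density $g$, vanishing on members, such that $\omega=-\varphi[g]\ge1$ and the following hold with $\psi=\partial_g\varphi/\omega$.*

1. *$\psi\ge1$ on members.*
2. *$\mathbb E_i(1-A_{ji})\psi(i)^2\le12\lambda(\log F)/k$.*
3. *$\mathbb Eg^2\le1+3\theta/k$.*
4. *If $\lambda^3\ge F^2\log F$, then $\mathbb Eg^4\le1+96\theta/k$.*

*Proof.* Every density supported on nonmembers satisfies $1\le-\varphi[g]\le F$. Among these densities, choose $g$ to maximize
$$\log(-\varphi[g])-\lambda k\,\mathbb Eg^2.$$
Since $\psi(i)=1+\varphi[i,g]/\omega$, we have $\psi>1$ on members and $1-F\le\psi<1$ on nonmembers. This gives part 1.

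Let $\chi=\mathbb Eg^2$. Let $g_0$ be the uniform density on nonmembers, where its value is $\chi_0=1/(1-\rho_j)$. Comparing the objective at $g$ and at $g_0$ gives
$$\mathbb E(g-g_0)^2=\chi-\chi_0\le\frac{\log F}{\lambda k}\le\frac1k.\tag{1}$$
As $\chi_0\le1+2K\le2$, part 3 follows, and $\chi\le3$.

Move $g$ towards the point mass at a nonmember $i$. By the symmetry of $\varphi$, the derivative of the objective is $-k\psi(i)-2\lambda k(g(i)-\chi)$. It is nonpositive, so
$$\psi(i)\ge2\lambda(\chi-g(i)).\tag{2}$$
Both sides have mean zero under the weight $g$, so equality holds wherever $g(i)>0$. If $g(i)=0$, then (2) gives $\psi(i)\ge2$, which is impossible for a nonmember. Hence (2) is an equality for every nonmember, and
$$\mathbb E_i(1-A_{ji})\psi(i)^2=4\lambda^2\chi(1-\rho_j)(\chi-\chi_0).$$
With (1), this proves part 2.

On nonmembers, $g-g_0=\chi-\chi_0-\psi/(2\lambda)$, which has absolute value at most $F/\lambda$. Under the hypothesis of part 4, (1) then gives $\mathbb E(g-g_0)^4\le1/k$. Also $|g_0-1|\le1$, so $\mathbb E(g_0-1)^4\le\chi_0-1\le2\theta/k$. Thus $h=g-1$ satisfies $\mathbb Eh^4\le24\theta/k$. Finally,
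$$\mathbb Eg^4\le1+8\,\mathbb Eh^2+3\,\mathbb Eh^4\le1+96\theta/k.\qquad\square$$

The tilt is different for every test. The next lemma, proved in the supplementary material, shows that one family of short label vectors serves all the tilts.

**Lemma 2** (Factorization). *Let $X$ be a symmetric function from $[d]^k$ to a Hilbert space, and let $\tau\ge1$. There are vectors $v_1,\dots,v_d$, with $\mathbb E_i\|v_i\|^2\le2\,\mathbb E\|X\|^2/k$, that have the following property. For every $u$ and every density $g$ with $\mathbb Eg^2\le1+\tau/k$, some vector $a$ with $\|a\|\le\exp(2\tau)\|u\|$ satisfies*
$$\partial_g\langle u,X\rangle(i)=\langle a,v_i\rangle\quad\text{for all }i.$$

We apply the two lemmas to a corrected version of the scores.

**Proposition 1.** *Let $f_j^*$ be functions of $(x,y)$ with $1\le s_jf_j^*\le F$. Let $R=\mathbb E_j\mathbb E(f_j^*-f_j)^2$ and $\lambda\ge\max(1,\log F)$. There are matrices $B=N+Z-W$, all zero outside the light rows, such that:*

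1. *$B_{ji}=\langle a_j,v_i\rangle$, with $\|a_j\|\lesssim\Gamma$ and $\mathbb E_i\|v_i\|^2\le2/k$.*
2. *$N\ge1$ on the ones of $A$ in light rows, and $N=0$ elsewhere.*
3. *$Z=0$ on the ones of $A$, and $\|Z\|^2\le12\lambda(\log F)/k$.*
4. *$\|W\|^2\lesssim R/k$.*

*Proof.* Define the symmetric functions
$$X=\mathbb E[x\mid I],\qquad \varphi_j=\mathbb E[f_j^*\mid I],\qquad r_j=\mathbb E[f_j^*-f_j\mid I].$$
For light $j$, take $g_j,\omega_j,\psi_j$ from Lemma 1 applied to $\varphi_j$. Let row $j$ of $N$ be the restriction of $\psi_j$ to members, and row $j$ of $Z$ its restriction to nonmembers. Put
$$W_{ji}=\partial_{g_j}r_j(i)/\omega_j.\tag{3}$$
Then $B_{ji}=\partial_{g_j}\langle u_j,X\rangle(i)/\omega_j$, because the bias cancels. Parts 2 and 3 come from Lemma 1. Part 1 is Lemma 2 for $X$ with $\tau=3\theta$. Part 4 follows from Lemma 2 for each scalar function $r_j$, and Jensen's inequality. $\square$

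## 4. Constructions

These standard designs give the upper bounds with which we compare. Suppose that every column has at most $w$ ones. Let $x$ be the indicator vector of $A_y$ divided by $\sqrt{\min(kw,m)}$. Reading off coordinate $j$ gives $f_j=s_j$ exactly, with
$$\Gamma=2\sqrt{\min(kw,m)}.\tag{4}$$
One-vs-all is the case $w=1$.

### 4.1. Random constructions

**Proposition 2.** *For $1\le L\le k/2$, there is a $(k,L,Lm/(8k))$-reliable matrix that admits zero risk with $\Gamma=O(k\sqrt{(\log d)/L})$.*

*Proof.* Let the entries be independent, each equal to one with probability $1/k$. Fix disjoint $T,S$ with $|T|=L$ and $|S|=\lfloor k/2\rfloor$. A row lies in $A_T\setminus A_S$ with probability at least $L/(4k)$. By Chernoff's bound, the pair violates reliability with probability at most $\exp(-Lm/(32k))$. There are at most $d^k$ pairs, so $m=\lceil64k^2(\log d)/L\rceil$ suffices. Now use (4). $\square$

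### 4.2. Concatenated code based constructions

**Proposition 3** (after Kautz & Singleton, 1964). *If $d\le k^c$ for an integer $c$, there is a $(k,m/(8ck))$-disjunct matrix that admits zero risk with $\Gamma\le4\sqrt c\,k$.*

*Proof.* Choose a prime $q$ with $2ck\le q\le4ck$. Let the $A_i$ be the graphs in $\mathbb F_q^2$ of distinct polynomials of degree below $c$. Then $m=q^2$, the columns have weight $q$, and two columns share fewer than $c$ rows. Any $k$ columns leave more than $q/2\ge m/(8ck)$ rows of another column uncovered. Now use (4). $\square$

## 5. Margin Analysis

We need two further lemmas, whose proofs are in the supplementary material. The first finds a part with small overlaps inside any reliable design.

**Lemma 3.** *Let $A$ be $(k,L,e)$-reliable with $e\ge\beta Lm/k$. For at least $d/2$ labels $i$, there is a set $G_i\subseteq A_i$ of light rows such that*
$$\frac{\beta m}{2k}\le|G_i|\le Km,\qquad |G_i\cap A_{i'}|\le\frac{64Lm}{k^2}\quad\text{for all }i'\ne i.$$

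**Lemma 4.** *Let $\alpha$ and $N'$ be matrices that vanish wherever $A$ does. Suppose that every row and every column of $\alpha$ has mean square at most $K$. Suppose also that, for $i\ne i'$, the support of column $i$ of $\alpha$ meets $A_{i'}$ in at most $64Lm/k^2$ rows. Let $M=N'+Y$ have a factorization as in Proposition 1(1), and let $\langle\alpha,M\rangle\ge\beta/(16k)$. Then $\eta=\Gamma\sqrt L/k$ satisfies*
$$1\lesssim\eta^2\sqrt k\,\|N'\|+\eta\sqrt k\,\|Y\|.\tag{5}$$

All three theorems below hold for every feature distribution allowed in Section 2. We begin with least squares.

**Theorem 1** (Squared loss). *Let $d\ge k^2$, and let $A$ be $(k,L,e)$-reliable with $e\ge\beta Lm/k$. If $R_{\rm sq}\le\beta^C$, then*
$$\Gamma\ge\beta^C\,k/\sqrt L.$$

*Proof.* Apply Proposition 1 with $f_j^*=s_j$ and $F=\lambda=1$. In its construction $\omega_j=1$ and $\psi_j(i)=2A_{ji}$. Hence $Z=0$ and $\|N\|^2\le4K$.

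Let column $i$ of $\alpha$ be the indicator of $G_i$, or zero if Lemma 3 provides no such set. Then $\|\alpha\|^2\ge\beta/(4k)$. For large $C$, Proposition 1(4) gives $\|W\|\le\|\alpha\|/2$. Thus
$$\langle\alpha,B\rangle\ge\|\alpha\|^2-\|\alpha\|\|W\|\ge\beta/(8k).$$
Lemma 4, with $N'=N$ and $Y=-W$, yields $1\lesssim\eta^2+\eta$. Therefore $\eta\gtrsim1$. $\square$

For constant $\beta$, Proposition 2 matches this bound up to a factor $O(\sqrt{\log d})$, for every $L$. Proposition 3 matches it up to a constant when $L=1$ and $d=k^{O(1)}$. So in this setting, a guarantee of Hamming loss below $\varepsilon k$ multiplies $\Gamma^2$ by $\Omega(1/\varepsilon)$ relative to one-vs-all, for $1/k\le\varepsilon\le1/4$.

Under the hinge loss, correct scores may have very different magnitudes. When all intersections are small, we can even them out by scaling.

**Theorem 2** (Hinge loss, small intersections). *Let $d\ge k^2$ and $w\ge\beta m/k$. Suppose that all column weights lie in $[w,2w]$, and that any two columns share at most $4w/k$ rows. If $R_{\rm hinge}\le\beta^C$, then*
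$$\Gamma\ge\beta^C\,k/\log k.$$

*Proof.* We have $\sum_j\rho_j\ge w$ and
$$\sum_j\rho_j^2=\mathbb E_{i,i'}|A_i\cap A_{i'}|\le\frac{4w}k+\frac{2w}d\le\frac{6w}k.$$
By Cauchy–Schwarz, $w\le6m/k$. So the columns have density at most $K$, and their intersections are at most $24m/k^2$. Rows that are not light contribute at most $6w/(kK)\le w/2$ to $\sum_j\rho_j$. The ones in light rows therefore make up a fraction $\bar\rho\ge\beta/(2k)$ of all entries.

Apply Proposition 1 with $f_j^*=s_j\max(1,s_jf_j)$, $F=2\Gamma+1$ and $\lambda=\log F$. Here $R=R_{\rm hinge}$. Choose numbers $p_j,q_i\ge0$ that minimize the coercive function
$$\mathbb E_{j,i}N_{ji}^2\exp(-p_j-q_i)+K(\mathbb E_jp_j+\mathbb E_iq_i).$$
A tilde will denote multiplication of entry $(j,i)$ by $\exp(-(p_j+q_i)/2)$. This operation preserves parts 1, 3 and 4 of Proposition 1.

By optimality, every row and every column of $\tilde N$ has mean square at most $K$. Equality holds in the rows with $p_j>0$ and the columns with $q_i>0$. Let $\pi$ and $\pi'$ be the fractions of such rows and columns. Then $\|\tilde N\|^2\ge K\pi$ and $\|\tilde N\|^2\ge K\pi'$. Counting the ones that were not scaled gives $\|\tilde N\|^2\ge\bar\rho-K\pi-K\pi'$. Adding the three inequalities, we obtain
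$$\beta/(6k)\le\|\tilde N\|^2\le K.$$

For large $C$ we have $\|\tilde W\|\le\|\tilde N\|/2$. As $\tilde N$ and $\tilde Z$ have disjoint supports, $\langle\tilde N,\tilde B\rangle\ge\beta/(12k)$. Apply Lemma 4 with $L=1$, $\alpha=N'=\tilde N$ and $Y=\tilde Z-\tilde W$. Since $\sqrt k\,\|Y\|\lesssim\log k$, we get $1\lesssim\eta^2+\eta\log k$. Therefore $\eta\gtrsim1/\log k$. $\square$

The intersection hypothesis holds for every constant weight code whose $k$-disjunctness is certified by the usual pairwise criterion, including the code of Proposition 3. For $d=k^{O(1)}$ and constant $\beta$, no such design improves on the Reed–Solomon margin by more than a factor $O(\log k)$.

We now drop the intersection hypothesis. We also allow arbitrarily wrong classifiers, as many as a decoder could correct.

**Theorem 3** (Arbitrary designs). *Let $d\ge k^2$, and let $A$ be $(k,1,e)$-reliable with $e\ge\beta m/k$.*

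- *(a) If $R_{\rm hinge}\le\beta^C$, then $\Gamma\ge\beta^Ck^{5/6}$.*
- *(b) If $R_{\rm mar}\le1/k$, then $\Gamma\ge\beta^Ck^{3/4}/\sqrt{\log k}$.*

*Proof.* Apply Proposition 1 with $f_j^*=s_j\max(1,s_jf_j)$ and $F=2\Gamma+1$. We choose $\lambda$ below. Define $\alpha$ as in the proof of Theorem 1.

At most $d/4$ labels have $\|v_i\|^2>8/k$. Set their vectors, and their columns in $\alpha,B,N,Z,W$, to zero. Then $\|\alpha\|^2\ge\beta/(8k)$, and every entry satisfies $|B_{ji}|\lesssim\Gamma/\sqrt k$.

Let $N'$ and $Y$ be the restrictions of $B$ to the ones and to the zeros of $A$. Since $B$ vanishes outside the light rows, $\sqrt k\,\|N'\|\lesssim\Gamma/\sqrt k$. Also $\|Y\|\le\|Z\|+\|W\|$. Suppose that
$$|\langle\alpha,W\rangle|\le\beta/(16k).\tag{6}$$
Then $\langle\alpha,B\rangle\ge\beta/(16k)$, and Lemma 4 gives
$$1\lesssim\frac{\Gamma^3}{k^{5/2}}+\frac\Gamma k\Big(\sqrt{\lambda\log F}+\sqrt R\Big).\tag{7}$$

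(a) Take $\lambda=\log F$. For large $C$, (6) follows from $\|\alpha\|^2\le K$ and Proposition 1(4). Then (7) gives $\Gamma\gtrsim\min(k^{5/6},k/\log k)\gtrsim k^{5/6}$.

(b) Take $\lambda=(F^2\log F)^{1/3}$, which is at least $\max(1,\log F)$. Lemma 1(4) now gives $(\mathbb Eg_j^4)^k\lesssim1$. The difference $|f_j^*-f_j|$ is at most $F+1$, and it vanishes unless $s_jf_j<1$. By Jensen's inequality,
$$R\le(F+1)^2/k,\qquad \mathbb E_j\|r_j\|_{4/3}\le(F+1)k^{-3/4},$$
where $\|r\|_{4/3}=(\mathbb E|r|^{4/3})^{3/4}$.

Fix a light row $j$, and define
$$H(I)=\sum_{p=1}^kA_{j,i_p}\prod_{l\ne p}g_j(i_l).$$
Because $g_j$ vanishes on members, at most one summand is nonzero. Hence $\mathbb EH^4=k\rho_j(\mathbb Eg_j^4)^{k-1}\lesssim1$. Symmetry and Hölder's inequality give
$$\mathbb E_iA_{ji}\big|r_j[i,g_j]\big|\le\frac1k\,\mathbb E\big[|r_j|H\big]\lesssim\frac{\|r_j\|_{4/3}}k.$$
Hölder's inequality also gives $\rho_j|r_j[g_j]|\lesssim\|r_j\|_{4/3}/k$. By (3), we conclude that $|\langle\alpha,W\rangle|\lesssim\Gamma k^{-7/4}$.

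If (6) fails, it follows that $\Gamma\gtrsim k^{3/4}$. Otherwise (7) applies, and it reads
$$1\lesssim\frac{\Gamma^3}{k^{5/2}}+\frac{\Gamma^{4/3}(\log k)^{2/3}}k+\frac{\Gamma^2}{k^{3/2}}.$$
Whichever term is largest, $\Gamma\gtrsim k^{3/4}/\sqrt{\log k}$. $\square$

For designs of nearly minimal length, no assumption on error tolerance is needed.

**Corollary 1.** *Let $A$ be $k$-disjunct, with $m\le k^{2+o(1)}$ and $d\ge m+k^2$, as $k\to\infty$. If every test is classified with margin $\gamma$ on every set of at most $k$ labels, then $\gamma\le k^{-5/6+o(1)}$.*

*Proof.* Delete each label that is the only member of some row. At least $k^2$ labels remain. Let $i$ be one of them, and let $|S|\le k/2$ with $i\notin S$. If $|A_i\setminus A_S|\le k/2$, we can cover each of these rows by another column of the original matrix, which contradicts $k$-disjunctness. So the remaining matrix is $(k,1,k/2)$-reliable. Apply Theorem 3(a) with $\beta=\min(1/2,k^2/(2m))$. $\square$

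**Scope of the bounds:** The loss of margin comes from the OR operation and not from compression itself. Assign to the label sets arbitrary codewords of a good binary code of length $O(k\log d)$. This corrects a constant fraction of errors, and the features used for (4) give $\Gamma=O(\sqrt{k\log d})$.

Our results bound norms and margins, and we do not derive sample complexity lower bounds from them. They weaken polynomially in $\beta$, and some dependence is necessary, since one-vs-all has $\beta$ of order $k/d$. We do not know whether the exponents $5/6$ and $3/4$ in Theorem 3 can be raised to $1$.

## Supplementary material

### A. Proofs of the lemmas

#### A.1. Proof of Lemma 2

Write $X=\sum_{S\subseteq[k]}X_S$ for the orthogonal decomposition of Efron & Stein (1981). The term $X_S$ depends only on the coordinates in $S$, and it has mean zero in each of them. Put $h=g-1$, so that $\mathbb Eh^2\le\tau/k$. Up to a term that does not depend on $i$,
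$$X[i,g]=\sum_{S\ni1}\mathbb E\Big[X_S(i,\cdot)\prod_{l\in S\setminus\{1\}}h(i_l)\Big].$$

For each $S\ni1$, take the space of square integrable vector-valued functions of the coordinates in $S\setminus\{1\}$. In the direct sum of these spaces, define
$$v_i'=\Big(|S|^{-1/2}X_S(i,\cdot)\Big)_{S\ni1},\qquad a'=\Big(|S|^{1/2}\,u\prod_{l\in S\setminus\{1\}}h(i_l)\Big)_{S\ni1}.$$
The vectors $v_i'$ depend on neither $u$ nor $g$. Let $\nu^2=\mathbb E\|X\|^2/k$, which we may assume is positive. By symmetry and orthogonality,
$$\mathbb E_i\|v_i'\|^2=\sum_{S\ni1}\frac{\mathbb E\|X_S\|^2}{|S|}=\frac1k\sum_{S\ne\emptyset}\mathbb E\|X_S\|^2\le\nu^2.$$
Moreover,
$$\|a'\|^2=\|u\|^2\sum_{t\ge0}\binom{k-1}t(t+1)(\mathbb Eh^2)^t\le(1+\tau)\exp(\tau)\|u\|^2.$$

The function $\partial_g\langle u,X\rangle$ has mean zero under the weight $g$. Its value at $i$ is therefore $\langle a',v_i'\rangle-c$, where $c=\mathbb E_i\,g(i)\langle a',v_i'\rangle$. By Cauchy–Schwarz, $|c|\le\sqrt{1+\tau}\,\|a'\|\nu$.

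Take $v_i=(v_i',\nu)$ and $a=(a',-c/\nu)$. Then $\mathbb E_i\|v_i\|^2\le2\nu^2$, and
$$\|a\|^2\le(2+\tau)(1+\tau)\exp(\tau)\|u\|^2\le\exp(4\tau)\|u\|^2.\qquad\square$$

#### A.2. Proof of Lemma 3

Let $S_0$ consist of $\lfloor k/4\rfloor\ge k/5$ independent uniform labels, and let $i$ be a further uniform label. The expected size of $A_i\setminus A_{S_0}$ is at most
$$\sum_j\rho_j\exp(-k\rho_j/5)\le2m/k.$$
Since $\rho\exp(-k\rho/10)\le4/k$ for all $\rho\ge0$, the rows that are not light contribute at most $(4m/k)\exp(-\theta/10)=\beta m/(16k)$.

By Markov's inequality, we can fix $S_0$ so that at least $3d/4$ labels $i$ have both of these properties:

- The set $A_i\setminus A_{S_0}$ has at most $16m/k$ rows.
- At most $\beta m/(2k)$ of these rows are not light.

For each such $i\notin S_0$, start from $A_i\setminus A_{S_0}$. While some $A_{i'}$ with $i'\ne i$ meets the remainder in more than $64Lm/k^2$ rows, remove $A_{i'}$ from it. The set $S_i$ of labels used has size at most $k/(4L)$. Call $i$ *poor* if its final remainder has at most $e/L$ rows.

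Join two poor labels when one belongs to the other's set $S_i$. Every subgraph of this graph has average degree at most $k/(2L)$. So the graph can be properly colored with at most $k/(2L)+1$ colors.

Suppose that it has an independent set $T$ of size $L$. Then $S=S_0\cup\bigcup_{i\in T}S_i$ is disjoint from $T$, has size at most $k/2$, and satisfies $|A_T\setminus A_S|\le e$. This contradicts reliability. Hence there are at most $L(k/(2L)+1)\le k$ poor labels.

At least $3d/4-k/4-k\ge d/2$ labels are left. For each of them, let $G_i$ consist of the light rows in its remainder. Then
$$\frac{\beta m}{2k}\le\frac eL-\frac{\beta m}{2k}\le|G_i|\le\frac{16m}k\le Km.$$
The intersection bound is the stopping rule. $\square$

#### A.3. Proof of Lemma 4

Put $D=64Lm/k^2$ and $\delta^2=D/m+1/d\le65L/k^2$. A hat denotes division of a matrix by $\sqrt{md}$.

Let $Q$ vanish wherever $A$ does. Cauchy–Schwarz gives
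$$(\mathbb E_j\alpha_{ji}Q_{ji'})^2\le\frac Dm\,\mathbb E_j\alpha_{ji}^2Q_{ji'}^2\quad(i\ne i'),\qquad(\mathbb E_j\alpha_{ji}Q_{ji})^2\le K\,\mathbb E_jQ_{ji}^2.$$
Averaging over $i$ and $i'$, we obtain $\|\hat\alpha^{\top}\hat Q\|_F^2\le\delta^2K\|Q\|^2$. In particular,
$$\|\hat\alpha^{\top}\hat\alpha\|_F\le\delta K,\qquad\|\hat\alpha^{\top}\hat N'\|_F\le\delta\sqrt K\,\|N'\|.$$

For $\sigma>0$, let $P$ project onto the right singular vectors of $\hat\alpha$ whose singular values exceed $\sigma$. The fourth powers of all the singular values sum to at most $\delta^2K^2$. Therefore
$$\|P\|_F\le\delta K/\sigma^2,\qquad\|\hat\alpha P\|_F\le\delta K/\sigma.$$

The factorization of $M$ bounds the trace norm of $\hat M$ by a positive number $\Lambda\lesssim\Gamma/\sqrt k$. The matrix $\hat\alpha-\hat\alpha P$ has operator norm at most $\sigma$. With $t=\beta/(16k)$, it follows that
$$t\le\langle\alpha,M\rangle\le\sigma\Lambda+\operatorname{tr}(P\hat\alpha^{\top}\hat N')+\|\hat\alpha P\|_F\|Y\|\le\sigma\Lambda+\frac{\delta^2K^{3/2}\|N'\|}{\sigma^2}+\frac{\delta K\|Y\|}\sigma.$$
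Choosing $\sigma=t/(2\Lambda)$ gives
$$t^3\le8\Lambda^2\delta^2K^{3/2}\|N'\|+4t\Lambda\delta K\|Y\|.$$
Substituting $K\lesssim1/k$, $\delta\lesssim\sqrt L/k$ and $\Lambda\lesssim\Gamma/\sqrt k$ proves (5). $\square$
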